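# On the Price of a Speed Limit in Adversarial Convex Body Chasing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of the reachability constraint in the adversarial convex body chasing game of Guan, Pan, Shishika and Tsiotras. Movement is measured in a norm on $\mathbb R^d$, $d\ge2$, with unit ball $B$. The Player moves at most $1+\varepsilon$ per step, and every point of a body lies within distance $1$ of the next body. For fixed $B$ and $\varepsilon\to0$, the largest ratio between the max-min value from a given initial state and the worst-case cost in hindsight is $\varepsilon^{-\alpha(B)+o(1)}$, where $\alpha(B)$ is a Lyapunov exponent of $B$. The lower bound uses a finite family of bodies known to both agents. The upper bound is achieved by an online algorithm that does not know the family. The exponent equals $1-2/d$ for the cube, and it vanishes exactly when $d=2$ or $B$ is an ellipsoid. In the same setting, the value function is $2T/\varepsilon$-Lipschitz at horizon $T$, and an example attains this order.

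## 1 Introduction

Friedman and Linial [1] introduced convex body chasing (CBC), in which a Player enters a sequence of convex sets, revealed one at a time, and pays for its movement. The first finite competitive ratio in every dimension was obtained in [2]. The ratio was then reduced to $O(d)$ in Euclidean space [3] and to $d$ in every norm [4]. A linear lower bound in every norm appeared recently [5]. All these results allow steps of any length.

Guan, Pan, Shishika and Tsiotras [6] proposed the adversarial CBC (aCBC) game. An Opponent draws the bodies from a known finite family, and each move of the Player is confined to a reachable set. A strict feasibility assumption ensures that a legal move always exists. They prove that the max-min value is Lipschitz continuous under further regularity assumptions, and they approximate it numerically. Their motivation is that knowing the family should give better guarantees than competitive analysis does. Their results do not compare the value with the cost in hindsight. The bound of [4] does not supply such a comparison, because its algorithm may leave the reachable set.

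We make this comparison when the cost is a norm and the reachable sets are balls of that norm. Let $\varepsilon$ be the margin by which strict feasibility holds. There are three results.

(i) The max-min value can exceed the worst-case cost in hindsight by a factor $\varepsilon^{-\alpha(B)}/40$. For cubical reachable sets, the shape used in the simulations of [6], the exponent is $1-2/d$. It is positive for every shape in dimension $d\ge3$ except the ellipsoid.

(ii) For fixed $B$, an online Player with no knowledge of the family has competitive ratio $\varepsilon^{-\alpha(B)-o(1)}$, uniformly in the horizon. Knowing the family therefore does not improve the exponent.

(iii) The Lipschitz bound of [6], which is exponential in the horizon $T$, improves to $2T/\varepsilon$ in this setting. For the cube in fixed dimension $d\ge3$, this order is attained at $T=\Theta(\varepsilon^{-(1-2/d)})$.

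The closest earlier results concern speed limits with finite service costs. In the mobile server problem [7], the online server is $1+\delta$ times as fast as the offline one. With a fixed number of requests per round, the ratio in the Euclidean plane lies between $\Omega(\delta^{-1})$ and $O(\delta^{-3/2})$. Ramp constraints in online convex optimization are studied in [8, 9]. Here the requests are hard constraints and both Players have the same speed. To our knowledge, the dependence on the margin had not been determined for any reachable set.

Section 2 states the problem. Section 3 defines the exponent and gives the lower bound, and Section 4 gives the matching algorithm. Section 5 works out an example for the cube, and Section 6 lists open questions. Longer proofs are in the appendices.

## 2 Problem Formulation

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, with unit ball $B$. An instance consists of a horizon $T$, a finite directed graph with nonempty out-neighborhoods $\mathcal N_i$, and convex bodies $\mathcal Q_t^{(i)}$. The bodies are compact, have nonempty interior, and lie in a compact convex set $\mathcal X$. At time $t$ the Opponent chooses $i_t\in\mathcal N_{i_{t-1}}$, and then the Player chooses $x_t\in\mathcal R(x_{t-1})\cap\mathcal Q_t^{(i_t)}$.

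**Assumption 1.** A move from $x$ to $x'$ costs $\|x'-x\|$, and $\mathcal R(x)=(x+(1+\varepsilon)B)\cap\mathcal X$ with $0<\varepsilon\le1$.

**Assumption 2.** $\mathcal Q_{t-1}^{(i)}\subseteq\mathcal Q_t^{(j)}+B$ whenever $j\in\mathcal N_i$.

The value function is defined by $U_{T+1}=0$ and

$$U_t(x,i)=\max_{j\in\mathcal N_i}\ \min_{x'\in\mathcal R(x)\cap\mathcal Q_t^{(j)}}\big\{\|x'-x\|+U_{t+1}(x',j)\big\}.\tag{1}$$

As in classical CBC, we prescribe the initial state $(x_0,i_0)$, with $x_0\in\mathcal Q_0^{(i_0)}$, and write $U=U_1(x_0,i_0)$. The *cost in hindsight* of a walk of the Opponent is the least cost of a legal trajectory chosen with knowledge of the whole walk. Let $H$ be its maximum over all walks from $i_0$. Then $H\le U$, and $H=0$ implies $U=0$.

Let $\mathrm{Gap}_B(\varepsilon)$ be the supremum of $U/H$ over all instances and initial states with $H>0$. Let $\mathrm{CR}_B(\varepsilon)$ be the optimal competitive ratio of a deterministic Player that knows $B$ and $\varepsilon$, but sees each body only when it is selected. Such a Player can also play the game, so

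$$1\le\mathrm{Gap}_B(\varepsilon)\le\mathrm{CR}_B(\varepsilon).$$

**Problem 1.** For fixed $B$, find the growth of $\mathrm{Gap}_B(\varepsilon)$ and $\mathrm{CR}_B(\varepsilon)$ as $\varepsilon\to0$.

### 2.1 Connection to the Assumptions of the aCBC Game

For reachable balls of radius $\rho$, strict feasibility [6, Assumption 4] says that every point of a body is at distance less than $\rho$ from each possible next body. By compactness, these distances are at most $\rho/(1+\varepsilon)$ for some $\varepsilon>0$. Rescaling gives Assumption 2. Conversely, Assumptions 1 and 2 imply strict feasibility.

They also imply the Lipschitz condition [6, Assumption 8]. Let $x,x'$ lie in the current body, let $\zeta=\|x-x'\|$, and let $q$ be a legal move from $x$. Choose $q'$ in the next body with $\|q'-x'\|\le1$. Then $(\varepsilon q+\zeta q')/(\varepsilon+\zeta)$ is a legal move from $x'$, at distance at most $(1+2/\varepsilon)\zeta$ from $q$. The same argument shows that $\mathcal R$ is continuous. Our instances thus satisfy all the assumptions of [6].

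Measuring the cost in a second norm, such as the Euclidean norm, changes both ratios by a factor independent of $\varepsilon$.

## 3 Lower Bound on the Game Value

### 3.1 The Exponent of a Reachable Set

A *norming pair* is a vector $b$ and a linear functional $b^*$ with $\|b\|=\|b^*\|_*=b^*(b)=1$. It defines a projection $Pv=b^*(v)b$. Let $\mathcal P$ be the set of these projections, and note that $e^{-\tau P}=I-(1-e^{-\tau})P$.

Suppose that the bodies are segments $[0,z]$ whose tip $z$ takes unit steps. A Player at $\lambda z$ needs speed $\lambda$ to keep its place on the segment. Only the spare speed $1+\varepsilon-\lambda$ is left for approaching the origin.

**Lemma 1.** *Let $(b,b^*)$ be a norming pair with $\pi=-b^*(z)>1$. If the move from $\lambda z$ to $\lambda'(z+b)$ has length at most $1+\varepsilon$, then*

$$1+\varepsilon-\lambda'\le\frac{\pi}{\pi-1}\,(1+\varepsilon-\lambda).$$

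*Proof.* Applying $b^*$ to the move gives $\lambda\pi-\lambda'(\pi-1)\le1+\varepsilon$, which is equivalent to the claim. ∎

With $e^\tau=\pi/(\pi-1)$, the new tip is $e^{-\tau P}z$, and the spare speed grows by a factor of at most $e^\tau$. The Opponent wants to carry the tip as far as possible before the spare speed becomes large.

**Definition 1.** A product $e^{-\tau_nP_n}\cdots e^{-\tau_1P_1}$, with $P_k\in\mathcal P$ and $\tau_k\ge0$, has *duration* $\sum_k\tau_k$. Let $\Gamma(\tau)$ be the supremum of the operator norms of products of duration $\tau$, and set

$$\alpha(B)=\lim_{\tau\to\infty}\frac{\log\Gamma(\tau)}{\tau}=\inf_{\tau>0}\frac{\log\Gamma(\tau)}{\tau}.$$

The function $\Gamma$ is submultiplicative and $1\le\Gamma(\tau)\le e^\tau$. Fekete's lemma therefore gives the equality above, and $0\le\alpha(B)\le1$.

**Theorem 1.** *The cube has $\alpha([-1,1]^d)=1-2/d$. Moreover, $\alpha(B)=0$ if and only if $d=2$ or $B$ is an ellipsoid.*

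*Proof.* See Appendix A. ∎

### 3.2 The Hard Instance

The segments alone do not separate $U$ from $H$, since they also trap a Player who knows the future. We let the Opponent threaten the trap many times before using it. In hindsight one escape suffices, whereas in the game the Player must answer every threat.

**Theorem 2.** *For every $B$ and every $0<\varepsilon\le1/8$,*

$$\mathrm{Gap}_B(\varepsilon)\ge\tfrac1{40}\,\varepsilon^{-\alpha(B)}.$$

*This holds even for time-independent bodies and graphs in which only one node offers a choice.*

*Proof.* See Appendix B. ∎

## 4 Algorithmic Solution

The Player simulates an algorithm without a speed limit and follows its position, which we call the *target*. It regards its own position as an average of the target and a point carried along by the bodies. Mass placed on a stationary target needs no speed, so each transfer of mass to the target speeds up later transfers.

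The difficulty is that an arbitrarily small jump of the target strands all this mass. We recover it by a recursive call that works modulo one more direction, so the recursion has depth at most $d$. An induction on dimension was also used, in a different form, in [2].

### 4.1 Adapted Norms

**Definition 2.** Let $N$ be a strictly convex norm that is $C^1$ away from the origin, and write $\phi_v=\nabla N(v)$. For $\gamma,M\ge0$, we call $N$ *$(\gamma,M)$-adapted* if

$$\|b-\theta\,\phi_v(b)\,v\|\le1+\gamma\theta+M\theta^2\qquad\text{whenever }b\in B,\ N(v)=1,\ 0\le\theta\le1.\tag{2}$$

**Lemma 2.** *For every $\eta>0$ there is an $(\alpha(B)+\eta,M)$-adapted norm with $M$ finite. For the cube with $d\ge3$, the $\ell_{d/2}$ norm is $(1-2/d,0)$-adapted.*

*Proof.* See Appendix A.1. ∎

Fix a $(\gamma,M)$-adapted norm with $\gamma\le4/3$. Condition (2) is unchanged when $N$ is scaled, so we may assume $N\le\|\cdot\|\le\Lambda N$. In particular $|\phi_v(b)|\le1$ on $B$. Fix $\eta\in(0,1/3]$ and put

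$$\beta=\gamma+2\eta\le2,\qquad\delta=\frac{\eta}{50\Lambda},\qquad\kappa=\frac M\eta,\qquad\ell=\ell(\varepsilon)=\log\frac9\varepsilon.$$

### 4.2 Pursuit Scheme

Let $\mathcal Q_n$ be the selected bodies and $y_n\in\mathcal Q_n$ the targets. For real $t\in[n-1,n)$, set

$$K(t)=\mathcal Q_n+(n-t)B,\qquad y(t)=y_n,$$

and let $y(0^-)=y_0$. This interpolation of sets is used for sweeping processes in [10].

A *drifter* started in $K(t)$ moves with a constant velocity in $B$ so as to be in $\mathcal Q_n$ at time $n$. Since $\mathcal Q_n\subseteq K(n)$, it can then continue in the same way. Drifters stay in $K(\cdot)$ and are constructed online. At an integer time, events caused by the preceding motion are processed before the target jumps.

A *pursuit of order $j$* with margin $\varepsilon\in(0,1]$ starts at a time $t_0$ when the target jumps away from $o=y(t_0^-)$. It is given drifters $g_1,\dots,g_j$, called *anchors*, and a number $\sigma>0$ such that

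$$N\Big(\sum_i u_i\,(g_i(t_0)-o)\Big)\ge\sigma|u|_1\qquad\text{for all }u\in\mathbb R^j.\tag{3}$$

For $j=0$ we take $\sigma=\infty$. Let $L(t)$ be the total length of the target's jumps in $[t_0,t]$, and let $A(t)=t-t_0+L(t)$. A pursuit is run only while $A(t)\le\delta\sigma$.

The pursuit produces an absolutely continuous path $x(t)$ with $x(t_0)=o$, together with a decomposition

$$x=\sum_i a_ig_i+\mu g+my,\qquad\sum_i a_i+\mu+m=1,\qquad\mu,m\ge0,\qquad g\in K(t)\cap(o+A(t)B).\tag{4}$$

The decomposition may have finitely many discontinuities, and the $a_i$ may be negative. The path must satisfy

$$\Big\|\dot x-\sum_i a_i\dot g_i\Big\|\le\mu+w\quad\text{a.e.},\qquad\text{where }w=m+\varepsilon.\tag{5}$$

The pursuit ends with *capture* when $\mu=0$. For $j=0$, conditions (4) and (5) imply that $x$ stays in $K(\cdot)$ and has speed at most $1+\varepsilon$. Capture then means $x=y$.

Let $z=g-y+\sum_i\xi_i(g_i-y)$ be the $N$-shortest vector of this form, and put $h=N(z)$. Then $D=\mu h$ is the $N$-distance from $x$ to the affine hull of $y,g_1,\dots,g_j$.

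**Algorithm 1 (pursuit of order $j$).** Start with $a=0$, $\mu=1$, $m=0$ and $g=o$. Alternate between the following phases.

1. *Closing phase.* Let $g$ move as a drifter, and write $b=\dot g$. While $D>0$ and the target does not jump, set
$$v=\frac zh,\qquad\theta=\frac1{1+\mu(\beta/w+\kappa)},\qquad r=\theta\Big(\mu\max\{\phi_v(b),0\}+\frac\eta\Lambda\Big),$$
and transfer mass according to
$$\dot\mu=-\frac rh,\qquad\dot a_i=-\xi_i\frac rh,\qquad\dot m=\Big(1+\sum_i\xi_i\Big)\frac rh.\tag{6}$$
If $D=0$, replace $(a,\mu,m)$ by $\big(a-\mu\xi,\ 0,\ m+\mu(1+\sum_i\xi_i)\big)$. This leaves $x$ unchanged and achieves capture.

2. *Recovery phase.* Suppose that the target jumps at time $t_1$ during a closing phase. Mark values just before the jump with the index $0$. Start a pursuit of order $j+1$, denoted by primes, with the extra anchor $g_{j+1}=g$ and with $\sigma'=h_0/2$ and $\varepsilon'=\varepsilon/w_0$. Follow
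$$x=\sum_{i\le j}a_i^0g_i+\mu_0g_{j+1}+m_0x'.\tag{7}$$
In (4), take $a_i=a_i^0+m_0a_i'$ and $m=m_0m'$. The remaining mass is $\nu=\mu_0+m_0a'_{j+1}$ at $g_{j+1}$ and $m_0\mu'$ at $g'$. Let $\mu$ be its total and $g$ its barycenter.

   With $\Delta=\delta D_0/(8\ell)$, end the phase at the first of these events:

   - (a) The inner pursuit achieves capture.
   - (b) $w(t)\ge9e^{-(t-t_1)/\Delta}$.
   - (c) The next jump, possibly the one at $t_1$, is about to make $L'>\Delta$. In this case merge the mass $m$ at the old target into $g$ by taking the barycenter, set $m=0$, and then let the jump occur.

### 4.3 Performance Bounds

The Player rests while it is at the target. When the target jumps away, it runs a pursuit of order $0$ until capture. Its moves in the game are $x_n=x(n)$.

**Theorem 3.** *Let compact convex sets with $\mathcal Q_{n-1}\subseteq\mathcal Q_n+B$ and points $y_n\in\mathcal Q_n$ be revealed online, and let $x_0=y_0$. Then $x_n\in\mathcal Q_n$, $\|x_n-x_{n-1}\|\le1+\varepsilon$, and*

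$$\sum_n\|x_n-x_{n-1}\|\le C\,(\ell/\eta^2)^d\,\varepsilon^{-\beta}\sum_n\|y_n-y_{n-1}\|,$$

*where $C$ depends only on $d$, $\Lambda$ and $\kappa$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *For every fixed $B$, both $\mathrm{Gap}_B(\varepsilon)$ and $\mathrm{CR}_B(\varepsilon)$ are $\varepsilon^{-\alpha(B)+o(1)}$ as $\varepsilon\to0$. For the cube with $d\ge3$ and $\varepsilon\le1/8$,*

$$\tfrac1{40}\,\varepsilon^{-(1-2/d)}\le\mathrm{Gap}_B(\varepsilon)\le\mathrm{CR}_B(\varepsilon)\le C_d\,\varepsilon^{-(1-2/d)}\log^{3d}(1/\varepsilon).$$

*Proof.* The lower bounds follow from Theorems 1 and 2. Sellke [4, Theorem 1.1] gives a deterministic $d$-competitive algorithm for CBC without a speed limit in every $d$-dimensional normed space. Use its positions as the targets in Theorem 3. Their total movement is at most $d$ times the unconstrained optimum, which is at most the cost in hindsight.

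For general $B$, Lemma 2 gives $\beta=\alpha(B)+3\eta$ for any fixed $\eta\in(0,1/3]$. For the cube it gives $\kappa=0$, so $C$ does not depend on $\eta$ and we may take $\eta=1/\ell$. ∎

**Remark 1.** If $B$ is an ellipsoid, its own norm is $(0,0)$-adapted, so $\mathrm{CR}_B(\varepsilon)\le C_d\log^{3d}(1/\varepsilon)$. Transposing the products in Definition 1 shows that polar bodies have the same exponent. Hence the $\ell_1$ ball also has exponent $1-2/d$.

## 5 Illustrative Example

Let $B$ be the cube, $d\ge3$ and $\alpha=1-2/d$. Consider the segments $[0,z_t]$, where

$$z_0=d\,\mathbf 1,\qquad z_t=z_{t-1}+\mathbf 1-2\mathbf e_i,\qquad i\equiv t\pmod d.\tag{8}$$

At each step one coordinate of the tip falls and all the others rise. The falling coordinate uses up almost all the speed of a Player near the tip, and the rising ones carry it outward. Its spare speed grows only like $\varepsilon t^{1/\alpha}$, so it is trapped for about $\varepsilon^{-\alpha}$ steps. A Player at the origin pays nothing.

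The same example limits the regularity of the value function. The bound in [6, Theorem 2] is $\sum_{k=1}^T(1+L_\Theta)^k$, where $L_\Theta$ is the Lipschitz constant of the sets of legal moves.

**Theorem 4.** *Under Assumptions 1 and 2, $U_t(\cdot,i)$ is $2T/\varepsilon$-Lipschitz on $\mathcal Q_{t-1}^{(i)}$. For the cube with $d\ge3$ and all sufficiently small $\varepsilon$, there is a one-node instance with $T=\Theta_d(\varepsilon^{-(1-2/d)})$ in which the Lipschitz constant of $U_1$ is $\Omega_d(T/\varepsilon)$.*

*Proof.* See Appendix D. ∎

**Remark 2.** The trap cannot occur in the simulations of [6], where the bodies are also axis-parallel boxes. There, coordinatewise projection is legal and minimizes the movement of each coordinate. It is therefore $d$-competitive for every margin.

## 6 Conclusion

For norm costs and norm-ball reachable sets, the worst-case price of the speed limit is governed by a single exponent of the ball. The exponent is the same whether or not the Player knows the family of bodies. We have not determined the lower-order factors, or the joint dependence on $d$ and $\varepsilon$. We also do not know whether $\alpha(B)\le1-2/d$ for every $B$, which would make the cube the worst reachable set in each dimension.

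## Appendix A: Proof of Theorem 1

*The cube.* The projections $P_i=(2\mathbf e_i-\mathbf 1)\mathbf e_i^\top$ belong to $\mathcal P$, and their average $\bar P$ satisfies $-\bar P\mathbf 1=(1-2/d)\mathbf 1$. By the Lie product formula, $e^{-\tau\bar P}$ is a limit of products of duration $\tau$. Hence $\alpha\ge1-2/d$.

For $d\ge3$, let $N$ be the $\ell_{d/2}$ norm. Applying $b^*$ to the vector in (2) with $\theta=1$ gives $-\phi_v(Pv)\le1-2/d$ whenever $N(v)=1$. Thus $N(e^{-\tau P}v)\le e^{(1-2/d)\tau}N(v)$, and $\alpha\le1-2/d$. The case $d=2$ is covered next.

*Planar sets and ellipsoids.* For $d=2$, use the antinorm [13], $N(v)=\max_{q\in B}\det(v,q)$. Since $\operatorname{tr}P=1$ and $PB\subseteq B$,

$$\det((I-P)v,q)=\det(v,Pq)\le N(v)\qquad\text{for }q\in B.$$

So $I-P$ does not increase $N$, and neither does $e^{-\tau P}=e^{-\tau}I+(1-e^{-\tau})(I-P)$. Hence $\alpha=0$. For an ellipsoid, each $P$ is an orthogonal projection, and the same argument applies with $N=\|\cdot\|$.

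*The converse.* Suppose that $d\ge3$ and $\alpha=0$. Letting $\tau\to\infty$ in Lemma 3 below shows that each $I-P$ has $N_0$-norm one. Its range is $\ker b^*$, and every hyperplane through the origin arises in this way.

The Blaschke–Kakutani theorem, in its hyperplane form [14], states that a normed space of finite dimension at least three is Euclidean if every such hyperplane is the range of a norm-one projection. Thus $N_0$ is Euclidean and each $I-P$ is orthogonal. Every boundary point $b$ of $B$ therefore has a unique supporting hyperplane, and it is orthogonal to $b$. So $\|\cdot\|$ is differentiable away from the origin with radial gradient. It is then constant on $N_0$-spheres, and $B$ is an ellipsoid. ∎

### A.1 Supporting Results for Theorem 1

The next lemma follows the standard construction of an extremal norm for an irreducible family of matrices [11].

**Lemma 3.** *There is a norm $N_0$ with $N_0(e^{-\tau P}v)\le e^{\alpha(B)\tau}N_0(v)$ for all $P\in\mathcal P$, $\tau\ge0$ and $v$.*

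*Proof.* For $s>\alpha$, let $N_s(v)$ be the supremum of $e^{-s\tau}\|Sv\|$ over all $\tau\ge0$ and all products $S$ of duration $\tau$. This is a finite norm that satisfies the claim with $s$ in place of $\alpha$. Scale it to have maximum one on $B$. As $s\downarrow\alpha$, a subsequence converges to a nonzero seminorm $N_0$ satisfying the claim.

The kernel $Z$ of $N_0$ is invariant under $\mathcal P$. Suppose that it contains $v\ne0$. Then $b\in Z$ for every norming pair with $b^*(v)\ne0$. The support functions of $B$ and $B\cap Z$ therefore agree on a dense set. This gives $B\subseteq Z$, a contradiction. ∎

*Proof of Lemma 2.* Differentiating Lemma 3 at $\tau=0$ gives

$$-\phi(b)\,b^*(v)\le\alpha N_0(v)\tag{9}$$

for every norming pair and every subgradient $\phi\in\partial N_0(v)$. Choose strictly convex norms $N_n$, of class $C^1$ away from the origin, that converge uniformly to $N_0$ on $B$.

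We claim that some $N_n$ satisfies (2) with $(\gamma,M)=(\alpha+\eta,0)$ for all $\theta\le1/n$. Otherwise there are $\theta_n\in(0,1/n]$, $b_n\in B$, unit functionals $b_n^*$, and $v_n$ with $N_n(v_n)=1$, such that $\phi_n=\nabla N_n(v_n)$ satisfies

$$b_n^*(b_n)-\theta_n\phi_n(b_n)\,b_n^*(v_n)>1+(\alpha+\eta)\theta_n.$$

Then $b_n^*(b_n)\to1$ and $-\phi_n(b_n)b_n^*(v_n)>\alpha+\eta$. A convergent subsequence yields a norming pair and a subgradient that violate (9). This proves the claim. For $\theta\ge1/n$, the left side of (2) is at most $1+\Lambda\theta\le1+n\Lambda\theta^2$. So $M=n\Lambda$ suffices.

For the cube, let $p=d/2>1$ and $\|v\|_p=1$. The $i$-th absolute row sum of $I-v\phi_v^\top$ is

$$1-2|v_i|^p+\sum_k|v_i||v_k|^{p-1}\le1-2|v_i|^p+\frac dp|v_i|^p+1-\frac1p=2-\frac2d,$$

by Young's inequality. This is (2) at $\theta=1$, and convexity in $\theta$ gives the rest. ∎

The constant $2-2/d$ is Bohnenblust's bound for projections onto hyperplanes [12]. What is needed here is that all the projections arise from the gradient of a single norm.

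## Appendix B: Proof of Theorem 2

We first allow bodies with empty interior.

*The trap.* Since $\Gamma(\tau)\ge e^{\alpha\tau}$, some product of duration $\log(1/(5\varepsilon))$ maps a unit vector to a vector of norm greater than $\varepsilon^{-\alpha}/10$. Delete the factors that fix the vector on which they act.

Consider a remaining factor $e^{-\tau P}$ acting on a vector $z$. Choose the sign of its norming pair so that $\pi=-b^*(z)>0$. The factor adds $(1-e^{-\tau})\pi\,b$ to $z$ and reduces $-b^*(z)$ to $e^{-\tau}\pi$. Perturb the durations slightly, in order, so that the lengths of all these displacements are rational. Scale by a common denominator $R$ and cut the displacements into unit steps.

We obtain points $z_k=z_{k-1}+b_k$, $1\le k\le n$, and norming pairs $(b_k,b_k^*)$ with $\pi_k=-b_k^*(z_{k-1})>1$, such that

$$\|z_0\|=R,\qquad\|z_n\|\ge\frac{R\,\varepsilon^{-\alpha}}{10},\qquad\prod_{k=1}^n\frac{\pi_k}{\pi_k-1}\le\frac1{4\varepsilon}.\tag{10}$$

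The last bound holds because the product telescopes to the exponential of the total duration.

*The graph.* Take a directed cycle of $2R$ nodes. The first $R$ carry the body $[0,z_0]$. The others carry $[kz_0/R,\,z_0]$ for $k=1,\dots,R$. The game starts at the last node, whose body is $\{z_0\}$.

The $R$-th node, called the *fork*, has a second outgoing edge. It leads to a path carrying $[0,z_1],\dots,[0,z_n]$, with a loop at its end. Assumption 2 holds on every edge. Let $J=\lceil\varepsilon^{-2}\rceil$ and $T=2RJ+n$.

*The cost in hindsight.* If the walk stays on the cycle, the Player stays at $z_0$. Otherwise it walks to the origin during the last $R$ steps on the cycle and stays there. Hence $H\le R$.

*The game value.* At each of the first $J$ visits to the fork, the Opponent inspects the Player's position $\lambda z_0$ and leaves the cycle if $\lambda\ge1-\varepsilon$.

If this never happens, the Player pays at least $\varepsilon R$ per lap, and at least $R/\varepsilon$ in total. If it does happen, the spare speed at the fork is at most $2\varepsilon$. By Lemma 1 and (10), it is at most $1/2$ at the end of the path. The Player is then at $\lambda_nz_n$ with $\lambda_n\ge1/2$. In either case,

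$$U\ge R\,(\varepsilon^{-\alpha}/20-1).$$

*Solid bodies.* Add $\zeta B$ to every body, and take $\mathcal X$ large. This preserves Assumption 2 and increases neither $H$ nor $U$. A strategy assigns a position in a compact set to each of finitely many histories of the Opponent. As $\zeta\to0$, a subsequence of optimal strategies therefore converges to a legal strategy of the original game. So the values converge to the original value.

Finally, $\mathrm{Gap}_B(\varepsilon)\ge\max\{1,\ \varepsilon^{-\alpha}/20-1\}\ge\varepsilon^{-\alpha}/40$. ∎

## Appendix C: Proof of Theorem 3

All constants in this appendix depend only on $d$, $\Lambda$ and $\kappa$. We use Lemma 4 below throughout. We prove by downward induction on $j$ that Algorithm 1 maintains (4) and (5), and that while it runs,

$$\int_{t_0}^tw^{-\beta}\le C_j\,(\ell/\eta^2)^{d-j}\,\varepsilon^{-\beta}L(t).\tag{11}$$

*Base case.* For $j=d$, the vectors $g_i-y$ span $\mathbb R^d$ by Lemma 4(ii). Thus $h=0$, and capture is immediate.

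*Inductive hypothesis.* Suppose that the claim holds for order $j+1$ and all margins in $(0,1]$.

*Induction step.* We use the potential

$$\Phi=D\,f(w),\qquad f(w)=w^{-\beta}e^{-\kappa w}.$$

Since $w\le3$, we have $f(w)=\Theta(w^{-\beta})$. Initially $\Phi\le\varepsilon^{-\beta}L(t_0)$. Every recovery phase begins at a jump, so there are finitely many phases.

**Step 1: closing phases are valid.** By strict convexity and Lemma 4(ii), the minimizer $\xi$ is unique and depends continuously on time. Hence (6) has a solution while $D>0$. The mass $\mu$ decreases, $m$ increases, and $|\dot a|_1,|\dot m|\le2|\dot\mu|$. The solution therefore extends continuously to the end of the phase, and (4) is preserved.

Differentiating (4) gives $\dot x-\sum_ia_i\dot g_i=\mu b-rv$. By (2),

$$\|\mu b-rv\|\le\mu+\theta\,(\mu\gamma+\mu M\theta+\eta).$$

Since $w+\mu\ge1/2$, we have $w+2\eta\mu\ge\eta$. Consequently

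$$w/\theta=w+\mu\beta+\mu\kappa w\ge\eta+\mu\gamma+\mu\kappa w.$$

In particular $\theta\le w/\eta$, so $M\theta\le\kappa w$. The last two displays now give (5).

**Step 2: closing phases decrease the potential.** Holding $\xi$ fixed in the definition of $h$ gives $\dot h\le\phi_v(b)+5\delta$ almost everywhere. Thus

$$\dot D\le\mu\phi_v(b)+10\delta-r,\qquad D\dot w\ge(1-5\delta)\mu r.$$

As $-f'/f=\beta/w+\kappa$, it follows that

$$\frac{\dot\Phi}{f(w)}\le\mu\phi_v(b)+10\delta-(1-5\delta)\frac r\theta\le25\delta-\frac\eta\Lambda=-\frac\eta{2\Lambda}.\tag{12}$$

**Step 3: recovery phases are valid.** We first check (3) for the inner pursuit. Let $o'=y(t_1^-)$ and $W=N\big(\sum_{i\le j+1}u_i(g_i(t_1)-o')\big)$. The definition of $h_0$ gives $|u_{j+1}|\le W/h_0$. For $j\ge1$, we have $h_0\le N(g_{j+1}(t_1)-o')\le2\delta\sigma$, so Lemma 4(ii) gives

$$0.9\,\sigma\sum_{i\le j}|u_i|\le W+2\delta\sigma|u_{j+1}|\le4\delta\sigma\,W/h_0.$$

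Hence $|u|_1\le2W/h_0$, as required. Also $\varepsilon/3\le\varepsilon'\le1$, so $\ell(\varepsilon')\le2\ell$.

Since $w\ge\varepsilon$, rule (b) limits the length of the phase to $\ell\Delta$. Together with rule (c), this shows that while the inner pursuit runs,

$$A'\le(\ell+1)\Delta\le\delta D_0/4\le\delta\sigma'.$$

The inductive hypothesis therefore applies. By Lemma 4(i),

$$|a'|_1\le5A'/\sigma'=10\mu_0A'/D_0.\tag{13}$$

Thus $\nu\ge(1-5\delta)\mu_0>0$. Both $g_{j+1}$ and $g'$ lie in the convex set $K(t)\cap(o+A(t)B)$, so (4) holds. Differentiating (7) gives

$$\dot x-\sum_{i\le j}a_i\dot g_i=\nu\,\dot g_{j+1}+m_0\Big(\dot x'-\sum_{i\le j+1}a_i'\dot g_i\Big).$$

The norm of the right side is at most $\nu+m_0(\mu'+m'+\varepsilon')\le\mu+m+\varepsilon$. This is (5).

**Step 4: the cost of a recovery phase.** Let the phase end at $t_2$. Let $L_*$ be the target's movement during it, including the final jump in case (c), and put $I_*=\int_{t_1}^{t_2}w^{-\beta}$. We have $w_0w'=w+\varepsilon m'\le3w$ and $w_0\varepsilon'=\varepsilon$. The inductive hypothesis then yields

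$$I_*=O\big((\ell/\eta^2)^{d-j-1}\varepsilon^{-\beta}L_*\big).\tag{14}$$

The same bound holds for an unfinished phase. We claim that a completed phase increases $\Phi$ by at most

$$O\big((\ell/\eta)\,(I_*+\varepsilon^{-\beta}L_*)\big).\tag{15}$$

Note that $D_0/\Delta=O(\ell/\eta)$. Also, by Lemma 4(iii), the final distance is at most $D_0+4(t_2-t_1+L_*)$.

*Case (a).* Here $A'=t_2-t_1+L_*$. Capture and (13) give $m'\ge1-20A'/D_0$. Hence $w(t_2)\ge w_0(1-20A'/D_0)$, where $20A'/D_0\le5\delta$. It follows that $f(w(t_2))\le f(w_0)(1+O(A'/D_0))$, so $\Phi$ increases by $O(A'w_0^{-\beta})$. Throughout the phase $w\le2w_0$, and $w_0\ge\varepsilon$. Therefore $A'w_0^{-\beta}\le4I_*+\varepsilon^{-\beta}L_*$.

*Case (b).* Since $w\le3<9/e$, the phase lasted longer than $\Delta$. On $(t_2-\Delta,t_2)$ the rule had not yet applied, so $w\le e\,w(t_2)$ there. Hence $I_*\ge e^{-2}\Delta\,w(t_2)^{-\beta}$. The final potential is at most $2D_0\,w(t_2)^{-\beta}=O((\ell/\eta)I_*)$.

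*Case (c).* Here $L_*>\Delta$. The final potential is at most $(2D_0+4L_*)\varepsilon^{-\beta}=O((\ell/\eta)\varepsilon^{-\beta}L_*)$.

This proves (15).

**Step 5: summation.** The potential is nonnegative. By (12), the integral of $w^{-\beta}$ over the closing phases is at most $O(1/\eta)$ times the sum of the initial potential and all its increases. The quantities $L_*$ sum to at most $L(t)$. By (14) and (15), this integral is therefore $O\big((\ell/\eta^2)^{d-j}\varepsilon^{-\beta}L(t)\big)$. Adding (14) over the recovery phases gives (11), which completes the induction.

For $j=0$, the path is continuous, lies in $K(\cdot)$, and has speed at most $1+\varepsilon$. Hence $x(n)\in\mathcal Q_n$, and this point depends only on the first $n$ bodies and targets. Since $w^{-\beta}\ge1/9$, inequality (11) bounds the time spent in pursuits. The Player is at rest at all other times, so summing over the pursuits proves the theorem. ∎

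### C.1 Supporting Results for Theorem 3

**Lemma 4.** *Suppose that (3), (4) and (5) hold and that $A\le\delta\sigma$. Then:*

*(i) $|a|_1\le5A/\sigma$, $\ \|\dot x\|\le3$, and $1/2\le\mu+m\le2$.*

*(ii) $N(\sum_iu_i(g_i-y))\ge0.9\,\sigma|u|_1$ for all $u$, and $|\xi|_1\le5\delta$.*

*(iii) Between any two moments, $D$ increases by at most four times the increase of $A$.*

*Proof.* For $j=0$ the statements are immediate, so let $j\ge1$.

(i) By (4),

$$x-o=\sum_ia_i(g_i(t_0)-o)+\sum_ia_i(g_i-g_i(t_0))+\mu(g-o)+m(y-o).$$

With (3) and $\mu+m\le1+|a|_1$, this gives

$$(\sigma-2A)\,|a|_1\le\|x-o\|+A.\tag{16}$$

As long as $\|x-o\|\le4\delta\sigma$, we get $|a|_1\le1/2$, and (5) gives $\|\dot x\|\le3$. Then $\|x-o\|\le3A\le3\delta\sigma$. By continuity these bounds hold throughout. Substituting $\|x-o\|\le3A$ in (16) proves (i).

(ii) Each $g_i-y$ differs from $g_i(t_0)-o$ by at most $A\le\delta\sigma$, which gives the first inequality. Minimality of $z$ gives $N(\sum_i\xi_i(g_i-y))\le2N(g-y)\le4A$, which gives the second. This part does not use (5).

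(iii) At the earlier moment, the point of the affine hull nearest to $x$ is $\sum_iu_ig_i+(1-\sum_iu_i)y$, where $u=a-\mu\xi$ and $|u|_1\le15\delta\le1$. Keep $u$ fixed. Over a time $s$ in which the target moves $L_*$, this point moves at most $s+2L_*$, and $x$ moves at most $3s$. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* By Assumption 2, formula (1) defines $U_t(\cdot,i)$ on all of $\mathcal Q_{t-1}^{(i)}+\varepsilon B$, with values in $[0,2T]$. The function is convex there by backward induction, since partial minimization and maxima preserve convexity. For distinct $x,x'\in\mathcal Q_{t-1}^{(i)}$, extend the segment from $x$ to $x'$ by length $\varepsilon$. Convexity along it gives

$$U_t(x',i)-U_t(x,i)\le2T\,\|x'-x\|/\varepsilon.$$

*Lower bound.* Use the segments (8), and let all constants depend on $d$. At step $t=qd+i$, $1\le i\le d$, the norming pair is $(\mathbf 1-2\mathbf e_i,\,-\mathbf e_i^\top)$, and

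$$\pi_t=d+q(d-2)+i-1=\alpha t+O(1).$$

Every coordinate of $z_{t-1}$ equals $\pi_t$ or $\pi_t-2$, and is positive. Put

$$W_t=\prod_{k\le t}\frac{\pi_k}{\pi_k-1}=\Theta(t^{1/\alpha}).$$

Let $T$ be the last time with $W_T\le1/(2\varepsilon)$, so that $T=\Theta(\varepsilon^{-\alpha})$. By Lemma 1, a Player starting at $z_0$ ends at $\lambda_Tz_T$ with $\lambda_T\ge1/2$. For small $\varepsilon$ it pays at least $\|z_T\|/2-d\ge\alpha T/3$.

Next we show that the Player can attain equality in Lemma 1 until it reaches the origin. Let $\lambda'$ be the least nonnegative number that the lemma allows, so $\lambda'\le\lambda$. Coordinate $i$ of the move lies in $[-1-\varepsilon,0]$. Every other coordinate lies between $-(\lambda-\lambda')\pi_t\ge-1-\varepsilon$ and $1$. The move is therefore legal.

Starting from $(1-k\varepsilon)z_0$, the Player thus reaches the origin in $O((k\varepsilon)^{-\alpha})$ steps and then stays there. For a sufficiently large constant $k$ and small $\varepsilon$, it pays at most $\alpha T/6$. The two starting points are $kd\varepsilon$ apart, so the Lipschitz constant is at least $\alpha T/(6kd\varepsilon)$. Thickening the segments as in Appendix B changes both values by an arbitrarily small amount. ∎
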